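\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[numbers]{natbib}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Heat Diffusion Classifies Every Well-Clustered Graph,\\ with Any Number of Seeds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Classification by heat diffusion degenerates when labeled nodes, or seeds, are scarce or unbalanced. Centering the temperatures is known to repair it on a complete graph with two edge weights. We prove a guarantee for arbitrary graphs. If each temperature is divided by its mean, which for two classes is the same as centering, the expected error is at most of the order of the product of three quantities: the conductance between classes, the mixing time within classes, and a normalized resistance. The bound does not depend on the numbers of seeds, and one seed per class is enough. The resulting condition for consistency is sharp, and when the resistance is bounded no algorithm has a better worst-case rate. We also show that dividing by the mean is essentially the only consistent way to turn temperatures and their means into labels. In particular, centering is not consistent for three classes or more.
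\end{abstract}

\section{Introduction}

When the nodes of a graph exchange heat along its edges, their temperatures follow the equation
\[
\frac{dT}{dt}=-LT,
\]
where $L$ is the Laplacian matrix. If a few nodes are held at fixed temperatures, the others settle to the solution of a Dirichlet problem. Zhu, Ghahramani and Lafferty \cite{zhu} turned this equilibrium into a standard method for semi-supervised classification. The seeds of one label are heated, the other seeds are cooled, and each node takes the label that makes it warmest.

With few seeds, the equilibrium is almost constant and the method fails \cite{nadler,st,cst}. De Lara and Bonald \cite{dlb,bdl} proposed to subtract the mean temperature before comparing labels. A related shift led Calder et al.\ \cite{poisson} to Poisson learning. The centered classifier is proved in \cite{dlb} to be consistent for all block sizes and all numbers of seeds on a block model, namely a complete graph with two edge weights, where the equilibrium has a closed form. The graphs on which the method is used look nothing like this model. One would like to know whether having well-separated classes is enough, whatever the graph and however many seeds there are in each class.

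In this paper, we answer this question. Let $\phi$ be the normalized conductance between classes, $\tau$ the mixing time within classes, and $\kappa$ the mean effective resistance within classes, in units of the inverse maximum degree. We prove the following.
\begin{itemize}
\item On every graph, if each temperature is \emph{divided} by its mean, the expected error on each of the $K$ classes is $O(K\kappa\phi\tau)$, for all numbers of random seeds (Theorem \ref{thm:main}). For two classes, this is exactly the centered classifier of \cite{dlb}.
\item No other rule based on the temperatures of a node and on the mean temperatures is consistent (Theorem \ref{thm:unique}). For $K\ge3$, centering can misclassify a whole class of an arbitrarily well-clustered graph.
\item The condition $\kappa\phi\tau\to0$ is sharp for this classifier, and no algorithm has worst-case error of smaller order than $\phi\tau$ (Theorem \ref{thm:sharp}).
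\end{itemize}
The first result applies both to expanders and to geometric graphs. On the latter, it holds down to the connectivity scale and covers the regime where the temperatures are known to degenerate.

The normalization itself is not new. It is the class mass normalization of \cite{zhu} with equal priors, the mass being summed over all nodes. Related rescalings appear in \cite{mc,poisson}. What is new is the guarantee. Earlier analyses of harmonic classifiers and their variants mostly assume a generative model, such as geometric graphs \cite{cst,bungert}, Gaussian mixtures \cite{mc} or stochastic block models \cite{ad}. Model-free guarantees are known for other algorithms: spectral clustering \cite{psz}, regularized methods \cite{jz,hoffmann} and personalized PageRank \cite{zlm}, the last two with a parameter to be matched to the graph. The closest in form is \cite{zlm}, where the error is also governed by a conductance times a mixing time. Wu, Li and Chang \cite{wlc} relate the drops of a harmonic function to the conductance of its level sets. We know of no earlier error bound for the Dirichlet classifier that holds on arbitrary clustered graphs, uniformly in the numbers of seeds.

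Section \ref{sec:dir} sets up the Dirichlet problem and section \ref{sec:algo} states the algorithm. Section \ref{sec:analysis} proves its consistency and the uniqueness of the normalization. Section \ref{sec:ex} gives applications and worst cases, and section \ref{sec:conc} concludes. The remaining proofs are in the appendix.

\section{Dirichlet problem on graphs}
\label{sec:dir}

\subsection{Heat equation}

Let $G$ be a connected graph on a set $V$ of $n$ nodes, with symmetric non-negative weights $A_{xy}$ and weighted degrees at most $d$. Its Laplacian is $L=\mathrm{diag}(A\one)-A$, so that
\[
f^\top Lg=\sum_{x<y}A_{xy}(f_x-f_y)(g_x-g_y).
\]
We write $f_+=\max(f,0)$, $f_-=\max(-f,0)$, and $\bar f$ for the average of a vector $f$ over its index set.

A vector $f$ defined on a non-empty set $U\subset V$ has a unique \emph{harmonic extension} $\hat f$, which satisfies $L\hat f=0$ outside $U$. Each value of $\hat f$ is a convex combination of the values of $f$, with coefficients that depend only on $G$ and $U$. We use two standard facts. If $Lv\le0$ outside $U$, then $v$ is at most the harmonic extension of its restriction to $U$ (the maximum principle). If $w=\chi(u)$ with $\chi$ non-decreasing and $1$-Lipschitz, then
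\begin{equation}\label{eq:trunc}
w^\top Lw\le w^\top Lu .
\end{equation}

\subsection{Reduction to a set of nodes}

Let $U$ have $N\ge2$ nodes. The \emph{reduced Laplacian} $L_U$ is defined by $L_Uf=(L\hat f)|_U$. It is a Schur complement of $L$, and it is the Laplacian of a connected graph on $U$ \cite{kron}. The weights of this graph are at least those of $G$, and its degrees are at most $d$. The quantity $f^\top L_Uf$ is the minimum of $g^\top Lg$ over all extensions $g$ of $f$. The matrix $-L_U$ generates the continuous-time random walk on $G$, observed only while it is in $U$.

\subsection{Mixing time and resistance}

With $L_U^+$ the pseudo-inverse of $L_U$, let
\[
\tau_U=N\max_{x,y\in U}\bigl(-L_U^+(x,y)\bigr),\qquad R_U=\frac1N\tr L_U^+ .
\]
The first quantity is the mixing time of the observed walk in the sense of Lov\'asz and Winkler \cite{lw}. It is within universal constant factors of the mixing time in total variation \cite{aldous}. The second is half the mean effective resistance between two random nodes of $U$. The proofs do not use these interpretations. They use the matrix
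\[
g=L_U^++\frac{\tau_U}{N}\one\one^\top ,
\]
which is symmetric, has non-negative entries, has all row sums equal to $\tau_U$, and satisfies
\begin{equation}\label{eq:green}
f-\bar f\,\one=g\,L_Uf\qquad\text{for all }f\in\mathbb R^U.
\end{equation}

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(i)] We have $dR_U\ge1/4$. If $f$ vanishes on at least half of $U$, then $\|f\|_2^2\le2\tau_U f^\top L_Uf$.
\item[(ii)] If the Laplacian of the subgraph induced by $U$ has second smallest eigenvalue at least $\lambda>0$, then $R_U\le1/\lambda$ and $\tau_U\le(1+\log N)/\lambda$.
\item[(iii)] If all pairs of nodes of $U$ have weight at least $a/N$, then $R_U\le1/a$ and $\tau_U\le1/a$.
\item[(iv)] If all entries of $e^{-tL_U}$ are at least $1/(2N)$, then $\tau_U\le2t$.
\end{enumerate}
\end{lemma}

\section{Node classification algorithm}
\label{sec:algo}

Let $S_1,\dots,S_K$ be the disjoint, non-empty sets of seeds of each label, and let $S$ be their union. The other nodes are called free. Let $T^{(k)}$ be the harmonic extension of the vector equal to $1$ on $S_k$ and to $0$ on $S\setminus S_k$. These $K$ vectors sum to $\one$.

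\subsection{Binary classification}

For $K=2$, the classifier of \cite{dlb} gives label 1 to node $x$ when $T^{(1)}_x>\bar T^{(1)}$. Since $T^{(2)}=\one-T^{(1)}$, this is equivalent to
\[
T^{(1)}_x/\bar T^{(1)}>T^{(2)}_x/\bar T^{(2)}.
\]
So subtracting the mean and dividing by the mean give the same labels.

\subsection{Multi-class classification}

For $K\ge3$ the two operations differ, and Algorithm \ref{algo} uses the second. It has no parameter. Its scores are likelihoods: if a random walk starts from a uniform node and stops at its first seed, then $T^{(k)}_x/(n\bar T^{(k)})$ is the probability that it started at $x$, given that it stops at label $k$.

\begin{algorithm}[ht]
\caption{Normalized Dirichlet classifier}\label{algo}
\begin{algorithmic}[1]
\REQUIRE Seed sets $S_1,\dots,S_K$.
\FOR{$k=1,\dots,K$}
\STATE Solve the Dirichlet problem for $T^{(k)}$ and compute its mean $\bar T^{(k)}$ over all nodes.
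\ENDFOR
\RETURN the label $\argmax_k T^{(k)}_x/\bar T^{(k)}$ for each node $x$, with ties broken arbitrarily.
\end{algorithmic}
\end{algorithm}

\subsection{Time complexity}

The cost is that of the $K$ linear systems of the original method, plus $O(Kn)$ operations. The analysis below concerns the exact solutions of these systems.

\section{Analysis}
\label{sec:analysis}

\subsection{Cluster model}

The classes are arbitrary disjoint sets $V_1,\dots,V_K$, of sizes $n_k\ge2$, with $K\ge2$. They need not cover the graph. The remaining nodes form a background, which takes part in the diffusion and in the means but has no labels.

Let $\psi_k$ be the harmonic extension of the vector equal to $1$ on $V_k$ and to $0$ on the other classes. Then $C_k=\psi_k^\top L\psi_k$ is the effective conductance between $V_k$ and the other classes. Without background, it is the weight of the cut around $V_k$. The vector $L\psi_k$ is non-negative on $V_k$, non-positive on the other classes and zero on the background. Hence $(L\psi_k)_+$ and $(L\psi_k)_-$ both have total mass $C_k$. We set
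\[
\phi=\max_{j\ne k}\frac{n\,C_j}{n_jn_k},\qquad \tau=\max_k\tau_{V_k},\qquad \kappa=d\,\max_kR_{V_k}.
\]
For a partition into two classes, $\phi=C_1(1/n_1+1/n_2)$ is the usual ratio cut. The product $\phi\tau$ compares the time needed to mix within a class with the time needed to leave it. Both $\phi\tau$ and $\kappa$ are invariant under a rescaling of the weights.

The set $S_k$ consists of the nodes obtained in $s_k\ge1$ independent draws from a distribution on $V_k$ that gives probability at most $b/n_k$ to each node. Uniform sampling corresponds to $b=1$. Sampling in proportion to degrees is covered by taking $b$ to be the largest ratio of maximum to mean degree in a class. The numbers $s_1,\dots,s_K$ are arbitrary. We denote by $\mathrm{err}_j$ the fraction of nodes of $V_j$ that do not receive label $j$.

\subsection{Dirichlet problem}

Call a vector $u$ a \emph{$j$-potential} if $Lu=0$ outside $S$, $u$ is a positive constant on $S_j$, and $u\le0$ on $S\setminus S_j$. Its \emph{flux} is
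\[
F=\sum_{a\in S_j}(Lu)_a .
\]
Its \emph{level} $m$ is the positive part of a median of $u$ on $V_j$. The flux is positive, by \eqref{eq:trunc} applied to the non-constant vector $w=u_+$.

The maximum principle bounds $u$ by its value at the seeds. This is useless when seeds are scarce, because that value is the top of a narrow spike. The key lemma replaces it by the level, up to an error proportional to the flux.

\begin{lemma}\label{lem:max}
For each class $j$, there is a non-negative random vector $\xi^j$ on $V$, depending only on the draws of $S_j$, such that
\[
\E\,\xi^j_y\le\frac{24\,b^2\kappa\tau}{n_j}\qquad\text{for all }y\in V,
\]
and such that every $j$-potential $u$, with flux $F$ and level $m$, satisfies $u\le m\one+F\xi^j$.
\end{lemma}

The number of seeds does not appear in this bound. With more seeds, a given node is more likely to lie near one of them, but each seed carries a smaller share of the flux. The second lemma uses a truncation argument familiar from elliptic equations with measure data \cite{bg}.

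\begin{lemma}\label{lem:count}
A $j$-potential with flux $F$ and level $m>0$ is non-positive on at most $2\tau F/m$ nodes of $V_j$.
\end{lemma}

\subsection{Classification}

\begin{theorem}\label{thm:main}
For any connected graph, any classes and any numbers of seeds $s_1,\dots,s_K\ge1$, Algorithm \ref{algo} satisfies, for each class $j$,
\[
\mathrm{err}_j\le24(K-1)\,\phi\tau\quad\text{with probability at least }1-384(K-1)\,b^2\kappa\phi\tau .
\]
In particular, $\E\,\mathrm{err}_j\le480(K-1)\,b^2\kappa\phi\tau$.
\end{theorem}

\begin{proof}
Fix $k\ne j$ and let
\[
u=T^{(j)}/\bar T^{(j)}-T^{(k)}/\bar T^{(k)} .
\]
Then $u$ is a $j$-potential, with flux $F$ and level $m$, and $-u$ is a $k$-potential, with flux $F'$ and level $m'$. By Lemma \ref{lem:max},
\begin{equation}\label{eq:two}
u\le m\one+F\xi^j,\qquad -u\le m'\one+F'\xi^k .
\end{equation}

We first use the fact that the flux must cross the bottleneck. The vector $Lu$ is supported on the seeds, and $\psi_j$ equals $1$ on $S_j$ and $0$ on the other seeds. Thus
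\[
F=\psi_j^\top Lu=(L\psi_j)_+^\top u+(L\psi_j)_-^\top(-u)\le C_j(m+m')+F\,(L\psi_j)_+^\top\xi^j+F'\,(L\psi_j)_-^\top\xi^k .
\]
The same argument bounds $F'$, with $j$ and $k$ exchanged. Adding the two inequalities gives
\begin{equation}\label{eq:flux}
F+F'\le(C_j+C_k)(m+m')+X(F+F'),
\end{equation}
where
\[
X=(L\psi_j)_+^\top\xi^j+(L\psi_j)_-^\top\xi^k+(L\psi_k)_+^\top\xi^k+(L\psi_k)_-^\top\xi^j .
\]
The vectors $L\psi_j$ and $L\psi_k$ are deterministic, and the four ratios $C_j/n_j$, $C_j/n_k$, $C_k/n_k$, $C_k/n_j$ are at most $\phi$. Hence $\E X\le96\,b^2\kappa\phi\tau$.

We now use the normalization, which makes the entries of $u$ sum to zero. If $m'>0$, then $u\le-m'$ on at least half of $V_k$. In view of \eqref{eq:two},
\begin{equation}\label{eq:mean}
\frac{n_k}2\,m'\le\|u_-\|_1=\|u_+\|_1\le n\bigl(m+F\bar\xi^j\bigr).
\end{equation}
Substituting this in \eqref{eq:flux}, and using $(C_j+C_k)\,n/n_k\le2\phi n_j$, we obtain
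\[
F+F'\le6\phi n_jm+Y(F+F'),\qquad Y=X+4\phi n_j\bar\xi^j,\qquad \E Y\le192\,b^2\kappa\phi\tau .
\]
By Markov's inequality, $Y\le1/2$ with probability at least $1-384\,b^2\kappa\phi\tau$. On this event, $0<F\le12\phi n_jm$. So $m>0$, and Lemma \ref{lem:count} shows that $u\le0$ on at most $24\phi\tau n_j$ nodes of $V_j$.

A node of $V_j$ is misclassified only if $u\le0$ at this node for some $k\ne j$. A union bound over $k$ gives the first claim. The second follows because $b\ge1$ and $\kappa\ge1/4$.
\end{proof}

The normalization enters the proof only through \eqref{eq:mean}, but it cannot be replaced. Call a \emph{rule} any function that computes the label of a node $x$ from the two probability vectors $t=(T^{(k)}_x)_k$ and $\bar t=(\bar T^{(k)})_k$. Say that a rule is \emph{consistent} if $\E\,\mathrm{err}_j\to0$ for all $j$ along every sequence of graphs with $K$ classes, one uniform seed per class and $\kappa\phi\tau\to0$.

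\begin{theorem}\label{thm:unique}
Let $t$ and $\bar t$ be positive probability vectors such that $t_k/\bar t_k$ has a unique maximizer. If a consistent rule is constant in a neighborhood of $(t,\bar t)$, then its value there is this maximizer.
\end{theorem}

\begin{proof}
Say the maximizer is $1$, and let $\Theta=\bar t_1/t_1<1$. For $k\ge2$, the numbers $e_k=\bar t_k-\Theta t_k$ are positive, and they sum to $1-\Theta$. Set $\pi_1=\Theta/K$, $a_1=t_1$ and, for $k\ge2$,
\[
\pi_k=e_k+\frac\Theta K,\qquad\theta_k=\frac{\Theta}{K\pi_k},\qquad a_k=\frac{t_k}{\theta_k},\qquad w_k=\frac{t_k}{1-\theta_k}.
\]
Take classes of sizes $n_k=\lfloor\pi_kN\rfloor$. Give weight $a_k/n_k$ to each pair in $V_k$. For $k\ge2$, give weight $w_k/(n_1n_k)$ to each pair in $V_1\times V_k$. There are no other edges. As $N\to\infty$, $\kappa$ and $\tau$ stay bounded by Lemma \ref{lem:basic}(iii), and $\phi=O(1/N)$.

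With one seed per class, the free nodes of a class share the same temperature. Their equilibrium equations converge to those of a star network, in which node $k$ is tied to its seed by conductance $a_k$ and, for $k\ge2$, to node $1$ by conductance $w_k$. We have $w_k/(a_k+w_k)=\theta_k$ and $a_kw_k/(a_k+w_k)=t_k$. So $T^{(k)}$ converges to $t_k$ on the free nodes of $V_1$, and to $\theta_lt_k+(1-\theta_l)1_{\{k=l\}}$ on those of $V_l$ for $l\ge2$. Therefore
\[
\bar T^{(k)}\to\Theta t_k+e_k1_{\{k\ge2\}}=\bar t_k .
\]
For large $N$, all free nodes of $V_1$ receive the value of the rule at $(t,\bar t)$. By consistency, this value is $1$.
\end{proof}

For instance, take $t=(0.1,0.6,0.3)$ and $\bar t=(0.05,0.5,0.45)$. The largest ratio is that of label 1, while the largest difference is that of label 2. On the graphs above, centering therefore misclassifies every free node of $V_1$, although $\kappa\phi\tau=O(1/n)$. Adding coordinates with $t_k=\bar t_k$ and rescaling gives such an example for every $K\ge3$. This does not contradict \cite{dlb}, where all blocks share the same two weights.

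\section{Examples}
\label{sec:ex}

In this section, seeds are sampled uniformly.

\subsection{Expanders}

Lemma \ref{lem:basic}(ii) turns Theorem \ref{thm:main} into a bound in terms of cuts and spectral gaps.

\begin{corollary}\label{cor:exp}
If each class induces a subgraph whose Laplacian has second smallest eigenvalue at least $\lambda$, then for all numbers of seeds,
\[
\E\,\mathrm{err}_j\le480(K-1)\,\frac{\phi\,d\,(1+\log n)}{\lambda^2}.
\]
\end{corollary}

When the classes are expanders, $d/\lambda$ is bounded, and the classifier is consistent as soon as $\phi\log n/\lambda\to0$. The edges between classes can be placed arbitrarily.

\subsection{Geometric graphs}

Draw $n$ independent points from a continuous positive density $\rho\le\rho_{\max}$ on $[0,1]^D$, with $D\ge2$. Join two points by an edge of weight 1 when they are within distance $r$. Let $U_1,\dots,U_K\subset[0,1]^D$ be disjoint closed cubes on which $\rho\ge\rho_{\min}$, and let $V_k$ be the set of points in $U_k$. The depth of the valleys between the clusters is measured by
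\[
\Phi=\max_k\ \inf\Bigl\{\int\rho^2|\nabla\psi|^2:\ \psi\in C^1(\mathbb R^D),\ \psi=1\text{ on }U_k,\ \psi=0\text{ on }U_l\text{ for }l\ne k\Bigr\}.
\]
For example, $\Phi=O(\eta^2)$ if $\rho\le\eta$ outside small fixed neighborhoods of the cubes.

\begin{corollary}\label{cor:geo}
Assume that $nr^D/\log n\to\infty$ and $r^2\log n\le1$. For all numbers of seeds, possibly depending on $n$,
\[
\limsup_{n\to\infty}\E\,\mathrm{err}_j\le c\,\Phi,
\]
where $c$ depends only on $D$, $\rho_{\min}$, $\rho_{\max}$ and the cubes.
\end{corollary}

With a fixed number of seeds, the temperatures on such graphs become asymptotically constant \cite{nadler,st}. Corollary \ref{cor:geo} shows that they still identify well-separated clusters, in every dimension, from one seed per cluster.

\subsection{Worst cases}

The next result shows that each ingredient of Theorem \ref{thm:main} is needed, already for two classes and no background.

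\begin{theorem}\label{thm:sharp}
There is an absolute constant $c$ such that the following holds. Let $\delta=1/M$ for an integer $M\ge10$.
\begin{enumerate}
\item[(a)] For any algorithm, there is a graph with $\kappa\le3$ and $\phi\tau\le2\delta$ on which, with one seed per class, $\E\,\mathrm{err}_j\ge\delta/8$ for some $j$.
\item[(b)] There are a graph with $\phi\tau\le8\delta$ and $\kappa\le c/\delta$, and numbers of seeds, such that Algorithm \ref{algo} has $\mathrm{err}_1,\mathrm{err}_2\ge1-2\delta$ with probability at least $0.9$.
\item[(c)] Let $\phi_n\le1$ satisfy $\phi_n\log n\to\infty$. There are graphs with $d\le4$, $\lambda\ge1/c$ and $\phi=\phi_n$ on which, with one seed per class, Algorithm \ref{algo} has $\mathrm{err}_1\to1$.
\end{enumerate}
\end{theorem}

By (a), Algorithm \ref{algo} has the optimal worst-case rate for two classes and bounded $\kappa$. By (b), it can be wrong almost everywhere when $\kappa\phi\tau$ is of constant order, however small $\phi\tau$ is. By (c), the mixing time cannot be replaced by the relaxation time $1/\lambda$, so the logarithm of Corollary \ref{cor:exp} is necessary.

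\subsection{Block model}

Consider finally the model of \cite{dlb}, with weight $p$ within blocks, weight $q<p$ between blocks, and $s_l$ distinct seeds in block $l$. By Lemma 1 of that paper, the temperature of the free nodes of block $l$ is
\[
T^{(k)}_l=\beta_l1_{\{k=l\}}+(1-\beta_l)\bar T^{(k)},\qquad\beta_l=\frac{s_l(p-q)}{s_l(p-q)+nq}.
\]
The ratio $T^{(k)}_l/\bar T^{(k)}$ is largest at $k=l$. So Algorithm \ref{algo} makes no error on this model, for any $p>q$.

The same formula settles a question left open in \cite{bdl}: is centering consistent on this model when the mean is taken over free nodes only? It is for $K=2$, provided both blocks have free nodes, because $T^{(1)}_1>T^{(1)}_2$. It is not for $K=3$. Take $p=2$, $q=1$, and blocks with $1$, $N$, $4N$ seeds and $N$, $N$, $1$ free nodes. As $N\to\infty$, we have $\beta_1\to0$, $\beta_2\to1/8$, $\bar T^{(1)}\to0$ and $\bar T^{(3)}\ge1/2$. On block 1, the centered score of label 1 tends to $0$, while that of label 3 is $\bar T^{(3)}/16+o(1)$.

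\section{Conclusion}
\label{sec:conc}

Once temperatures are divided by their means, heat diffusion is consistent whenever $\kappa\phi\tau\to0$, with no generative model, no tuning and no condition on the numbers of seeds. This condition is sharp in the worst case, and the normalization is the only one that achieves it.

The bound is informative only when $\kappa\phi\tau$ is small. It does not cover stochastic block models with a fixed ratio of edge probabilities. It also assumes correct seed labels and exact equilibria. Extensions to noisy labels and to a bounded number of diffusion steps remain open.

\appendix

\section*{Appendix}

\section{Proof of Lemma \ref{lem:basic}}

(i) By the Cauchy--Schwarz inequality, $\tr L_U^+\cdot\tr L_U\ge(N-1)^2$. Since $\tr L_U\le Nd$, we get $dR_U\ge(1-1/N)^2\ge1/4$. The matrix $g$ has spectral radius $\tau_U$ and agrees with $L_U^+$ on $\one^\perp$, so $\|f-\bar f\one\|_2^2\le\tau_Uf^\top L_Uf$. If $f$ vanishes on half of $U$, then $N\bar f^2\le\|f\|_2^2/2$, and hence $\|f\|_2^2\le2\|f-\bar f\one\|_2^2$.

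For the other claims, let $P_t=e^{-tL_U}$, $J=\one\one^\top/N$ and $\sigma(t)=\max_{x,y}(1-NP_t(x,y))$. The function $\sigma$ is non-increasing and at most $1$. Since $L_U^+=\int_0^\infty(P_t-J)\,dt$, we have $\tau_U\le\int_0^\infty\sigma(t)\,dt$.

(ii) The non-zero eigenvalues of $L_U$ are at least $\lambda$. So $R_U\le1/\lambda$ and $\sigma(t)\le\min(1,Ne^{-\lambda t})$, whose integral is $(1+\log N)/\lambda$.

(iii) We have $L_U=a(I-J)+L'$ for some Laplacian $L'$. So $R_U\le1/a$, and $P_t=e^{-at}e^{-tL'}+(1-e^{-at})J$ gives $\sigma(t)\le e^{-at}$.

(iv) We have $P_t=(J+P')/2$ with $P'$ doubly stochastic. So $\sigma(it)\le2^{-i}$ for all integers $i\ge0$, and the integral of $\sigma$ is at most $2t$. \qed

\section{Proof of Lemma \ref{lem:max}}

Write $U=V_j$, $N=n_j$ and $s=s_j$. Let $a_1,\dots,a_s$ be the draws of $S_j$, and let $\mu\le(b/N)\one$ be their distribution.

\paragraph{Definition of $\xi^j$.} If $s=1$, set $\gamma_1=1$. If $s\ge2$, set
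\[
z_i=\frac1{s-1}\sum_{l\ne i}\delta_{a_l}-\mu,\qquad Q_i=z_i^\top L_U^+z_i,\qquad\gamma_i=4dQ_i ,
\]
where $\delta_a$ is the indicator vector of $a$. For $y\in U$, let
\[
\xi^j_y=\frac{4b\tau}N+\sum_{i=1}^s\gamma_i\,g(y,a_i),
\]
and extend $\xi^j$ harmonically to $V$. By independence of the draws,
\[
\E Q_i=\frac1{s-1}\Bigl(\sum_x\mu_xL_U^+(x,x)-\mu^\top L_U^+\mu\Bigr)\le\frac{2bR_U}s .
\]
So $\E\gamma_i\le8b\kappa/s$, and this also holds for $s=1$ because $\kappa\ge1/4$. Moreover, $\gamma_i$ is independent of $a_i$, and $\E\,g(y,a_i)\le b\tau/N$. Therefore
\[
\E\,\xi^j_y\le\frac{4b\tau+8b^2\kappa\tau}N\le\frac{24b^2\kappa\tau}N
\]
for $y\in U$. The bound extends to all $y\in V$ by convex combination.

\paragraph{Reduction to the class.} Let $u$ be a $j$-potential and let $v=(u-m\one)_+$. The maximum $\alpha$ of $v$ is attained on all of $S_j$. We may assume that $\alpha>0$.

At a node where $v=0$, we have $Lv\le0$. This includes the seeds outside $S_j$, because $m\ge0$. At a node $x$ where $v_x>0$, we have $v_x-v_y\le u_x-u_y$ for all $y$, so $(Lv)_x\le(Lu)_x$. Hence $Lv\le0$ outside $S_j$, and $\sum_{a\in S_j}(Lv)_a\le F$.

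Let $f$ be the restriction of $v$ to $U$ and let $q=L_Uf$. The maximum principle gives $v\le\hat f$, with equality on $U$. So $q\le Lv$ on $U$. Since also $0\le\hat f\le\alpha$, with $\hat f=\alpha$ on $S_j$, we obtain
\begin{equation}\label{eq:q}
q\le0\ \text{ on }U\setminus S_j,\qquad0\le q\le d\alpha\ \text{ on }S_j,\qquad\|q_+\|_1=\|q_-\|_1\le F .
\end{equation}
As $u\le m\one+\hat f$, it suffices to prove that $f\le F\xi^j$ on $U$.

\paragraph{Bound on $f$.} By \eqref{eq:green}, $f=\bar f\one+gq_+-gq_-$. The vector $f$ vanishes on at least $N/2$ nodes, and at each of them $\bar f\le(gq_-)_x$. Summing over these nodes gives $\bar f\le2\tau F/N$. Thus
\begin{equation}\label{eq:f}
f_y\le\frac{2\tau F}N+\sum_{a\in S_j}q_a\,g(y,a),\qquad\mu^\top f\le\frac{2b\tau F}N .
\end{equation}
If $s=1$, then $q_{a_1}\le F$ and we are done. If $\alpha\le2\mu^\top f$, then $f\le\alpha\le4b\tau F/N$ and we are done as well.

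Otherwise, fix $i$. The entries of $z_i$ sum to zero, and $f^\top L_Uf=f^\top q\le\alpha F$ by \eqref{eq:q}. The Cauchy--Schwarz inequality gives
\[
\frac\alpha2\le\alpha-\mu^\top f=z_i^\top f\le\bigl(Q_i\,\alpha F\bigr)^{1/2}.
\]
So $\alpha\le4FQ_i$, and $q_{a_i}\le d\alpha\le F\gamma_i$. Every node of $S_j$ is one of the $a_i$, so \eqref{eq:f} yields $f\le F\xi^j$. \qed

\section{Proof of Lemma \ref{lem:count}}

Let $w=\min(u_+,m)$. It equals $m$ on $S_j$ and $0$ on the other seeds, so \eqref{eq:trunc} gives $w^\top Lw\le w^\top Lu=mF$. Let $f$ be the restriction of $m\one-w$ to $V_j$. It vanishes on at least half of $V_j$, because $m$ is a median of $u$. By Lemma \ref{lem:basic}(i),
\[
\|f\|_2^2\le2\tau f^\top L_{V_j}f\le2\tau\,w^\top Lw\le2\tau mF .
\]
Since $f=m$ wherever $u\le0$, there are at most $2\tau F/m$ such nodes. \qed

\section{Proof of Corollary \ref{cor:geo}}

Let $\Delta=nr^D$. Constants, denoted by $c$ or hidden in $O(\cdot)$, depend only on the quantities listed in the statement. Divide each cube $U_k$ dyadically into cells of side of order $r$, small enough for all points of two adjacent cells to be neighbors. By the Chernoff bound, with probability tending to $1$, the graph is connected, $d\le c\Delta$, and each cell contains between $\Delta/c$ and $c\Delta$ points. We work on this event, with $U=V_k$.

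Let $\ell$ be a dyadic scale between the side of a cell and the side of $U_k$. Partition $U_k$ into subcubes $B$ of side $\ell$, and let $f_B$ be the mean of $f$ over the points of $B$. Then
\begin{equation}\label{eq:poinc}
\sum_B\sum_{x\in B}(f_x-f_B)^2\le\frac{c\,\ell^2}{\Delta r^2}\,f^\top L_Uf .
\end{equation}
Indeed, each cell is a clique, so the sum of squared deviations from its mean is at most $c/\Delta$ times the energy of its edges. The squared difference between the means of two adjacent cells is at most $c/\Delta^2$ times the energy of the edges joining them. It remains to apply the Poincar\'e inequality of a grid of side $O(\ell/r)$ to the cell means in each subcube.

\paragraph{Resistance.} By \eqref{eq:poinc} and the min-max principle, the $i$-th non-zero eigenvalue of $L_U$ is at least $(\Delta/c)\min(1,r^2i^{2/D})$. Since $D\ge2$,
\[
R_U\le\frac c\Delta\Bigl(1+\frac1{nr^2}\sum_{i\le r^{-D}}i^{-2/D}\Bigr)\le\frac c\Delta\Bigl(1+\frac{\log n}\Delta\Bigr).
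\]
Hence $\kappa\le c$.

\paragraph{Mixing time.} We follow the argument of Nash \cite{nash}. Let $f=e^{-tL_U}\delta_y$ and $I(t)=\|f\|_2^2$, so that $I(0)=1$ and $I'=-2f^\top L_Uf$. Since $f$ is a probability vector, \eqref{eq:poinc} gives
\[
I\le-\frac{c\,\ell^2}{\Delta r^2}\,I'+\frac c{n\ell^D}.
\]
So $I$ decays exponentially, at a rate of order $\Delta r^2/\ell^2$, as long as it exceeds $2c/(n\ell^D)$. It reaches this threshold for the smallest scale in time $O(\log n/\Delta)$. Each doubling of $\ell$ then takes time $O(\ell^2/(\Delta r^2))$. As $r^2\log n\le1$, we get $I=O(1/n)$ after a total time $O(1/(\Delta r^2))$.

The spectral gap is at least $\Delta r^2/c$. So there is a time $t=O(1/(\Delta r^2))$ at which $I-1/n_k\le1/(2n_k)$ for all $y$. By the Cauchy--Schwarz inequality, all entries of $e^{-2tL_U}$ are then at least $1/(2n_k)$. Lemma \ref{lem:basic}(iv) gives $\tau\le c/(\Delta r^2)$.

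\paragraph{Conductance.} For any $\psi$ admissible in the definition of $\Phi$, the conductance $C_k$ is at most the energy of $\psi$ evaluated at the points. The expectation of this energy is at most
\[
n^2\iint_{|x-y|\le r}(\psi(x)-\psi(y))^2\rho(x)\rho(y)\,dx\,dy\le c\,n\Delta r^2\Bigl(\int\rho^2|\nabla\psi|^2+o(1)\Bigr).
\]
On our event, $\phi\le c\sum_kC_k/n$. The expectation of $\kappa\phi\tau$ on this event is thus at most $c\Phi+o(1)$. We conclude by applying Theorem \ref{thm:main} conditionally on the points. \qed

\section{Proof of Theorem \ref{thm:sharp}}

Below, $N$ is a multiple of $M$ in (a) and (b). We allow loops, which do not change $L$.

\paragraph{(a)} Take sets $A_1$ and $A_2$ of $N$ nodes and a set $B$ of $\delta N$ nodes. Give weight $1/N$ to all pairs except those in $A_1\times A_2$. Consider the two labelings in which $A_k$ has label $k$, and $B$ has label $1$ in the first and label $2$ in the second. By Lemma \ref{lem:basic}(iii), both have $\tau\le1$ and $\kappa\le3$, and both have $\phi\le2\delta$.

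Under each labeling, the pair of seeds falls in $A_1\times A_2$ with probability at least $1/2$, and it is then uniform on this set. Given this event, the input of the algorithm has the same law in both cases, and each node of $B$ is misclassified under one of the two labelings. So $\E\,\mathrm{err}_1$ under the first labeling and $\E\,\mathrm{err}_2$ under the second sum to at least $\delta/(2(1+\delta))\ge\delta/4$.

\paragraph{(b)} Let $V_k=A_k\cup B_k$, with $|A_k|=N$ and $|B_k|=\delta N$. Give weight $1/N$ to all pairs within a class. Add weight $h/(\delta N)$ to all pairs within $B_k$, where $h=c_0/\delta$ for a large absolute constant $c_0$. Give weight $2/N$ to all pairs in $B_1\times A_2$ and in $B_2\times A_1$. The degrees are at most $2$ on $A_k$, and between $h$ and $h+4$ on $B_k$. By Lemma \ref{lem:basic}(iii), $\tau\le1$ and $\kappa\le h+4$. The cut has weight $4\delta N$, so $\phi\le8\delta$.

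Take $s_1=s_2=s$ so large that, with probability at least $0.95$, each $B_k$ receives at least $\delta s/2$ draws. Keep $s$ fixed and let $N\to\infty$, so that the draws are distinct with probability tending to $1$. Let $T=T^{(1)}$, and let $F\le sd$ be its flux. Let $\omega_1$ and $\omega_2$ be the shares of this flux that leave through the seeds of $A_1$ and arrive at the seeds of $A_2$.

Summing $LT$ over each block shows that the four block means of $T$ are the potentials of an electrical network. This network is the cycle $A_1,B_1,A_2,B_2$, with successive conductances $\delta N$, $2\delta N$, $\delta N$, $2\delta N$. The injected currents are
\[
\omega_1F,\quad(1-\omega_1)F,\quad-\omega_2F,\quad-(1-\omega_2)F .
\]
In particular, the block means differ by $o(1)$. A seed $a$ of degree $d_a$ therefore has $(LT)_a=d_a(T_a-\bar T)+o(1)$. These values sum to zero, so $\bar T$ stays bounded away from $0$ and $1$. It follows that
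\[
\omega_k\le\frac{2s}{h\,\delta s/2}+o(1)=\frac4{c_0}+o(1).
\]

Measure temperatures in units of $F/(\delta N)$. Up to a common additive constant, the block means are affine functions of $(\omega_1,\omega_2)$ with absolute coefficients. At $\omega_1=\omega_2=0$, they equal
\[
-\tfrac18,\quad\tfrac38,\quad\tfrac18,\quad-\tfrac38 ,
\]
and then $\bar T=0$. The equation $(LT)_x=0$ shows that a free node $x$ of $A_k$ differs from the mean of its block by at most $\omega_kF/N$, which is $\delta\omega_k$ in these units. So, for $c_0$ large enough, all free nodes of $A_1$ are below $\bar T$ and all free nodes of $A_2$ are above it. For large $N$, they form a fraction at least $1-2\delta$ of each class.

\paragraph{(c)} Let $V_1$ be a $3$-regular expander on $N$ nodes, with Laplacian $L_1$ and spectral gap bounded below by an absolute constant \cite{hlw}. Let $V_2$ be a clique on $N$ nodes with weights $1/N$. Give weight $\eta/N$ to all pairs in $V_1\times V_2$, where $\eta=\phi_n/2$. Then $\phi=\phi_n$ and $d\le4$.

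Let $a$ be the seed of $V_1$, let $F$ be the flux of $T=T^{(1)}$, and let $\bar T_2$ be the mean of $T$ over $V_2$. On $V_1$, we have $(L_1+\eta I)(T-\bar T_2\one)=F\delta_a$. Hence
\[
T_x=\bar T_2+\frac F\eta\,\nu_x\quad(x\in V_1),\qquad\bar T=\bar T_2+\frac F{2\eta N},\qquad\text{where }\nu=\eta(L_1+\eta I)^{-1}\delta_a .
\]
So a node $x\in V_1$ receives label 1 only if $\nu_x\ge1/(2N)$.

The vector $\nu$ is the law of the walk on the expander, started at $a$ and stopped at an exponential time of rate $\eta$. This walk makes more than $i$ jumps with probability at most $(1+\eta/3)^{-i}$. For $i=\lfloor\frac12\log_2N\rfloor$, at most $3\sqrt N$ nodes are within distance $i$ of $a$. So at most $3\sqrt N+2N(1+\eta/3)^{-i}$ nodes of $V_1$ receive label 1. This is $o(N)$, since $\eta\log N\to\infty$. \qed

\end{document}
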